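# Optimal Imputation Error in the Low Rank Gaussian Copula for Arbitrary Marginals and Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

The low rank Gaussian copula imputes real-valued, ordinal and Boolean entries with one model. Its error guarantee, however, requires continuous data, Lipschitz marginals and well-conditioned loadings. This paper removes all three requirements. Consider a row from a rank $k$ model with known parameters, in which $m$ uniformly chosen entries are observed. We show that the laws of the missing entries, given the latent factor of the row, are recovered with average squared Hellinger error $O(k/m)$ and an exponential tail. The constant does not depend on the loadings, the marginals or the noise level, and there is no logarithmic factor. We deduce bounds on the squared and absolute imputation error for ordinal, mixed and non-Lipschitz data. Lower bounds show that the Hellinger rate and the absolute error rate are optimal for every rank, number of observations and noise level.

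## 1 Introduction

Incomplete tables often mix measurements, ratings, counts and yes/no answers. The low rank Gaussian copula (LRGC) of Zhao and Udell [22] models all of them as monotone transformations of one Gaussian factor model. It imputes an entry by transforming the conditional mean of its latent score.

The theory of this method is narrower than its use. The main error bound [22, Theorem 3] takes the parameters as known and requires strictly monotone, $L$-Lipschitz marginals. It depends on the smallest singular value of the observed loadings. For independent isotropic sub-Gaussian loadings and $m$ observed entries, it bounds the mean squared error (MSE) by $L^2\sigma^2(1+O(\sqrt{\log m/m}))$ with probability $1-O(1/m)$ [22, Corollary 1]. Zhao and Udell leave ordinal data and non-Lipschitz marginals as open problems.

Ordinal data are harder because the posterior of the latent factor is not Gaussian. A rating is informative mainly when its latent score is near a cut point. At low noise, the log-likelihood is therefore almost flat in some places and very steep in others.

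**Our contribution.** We address both open problems, with no condition on the loadings. Like [22], we take the parameters as known. We assume a uniformly random pattern of observed entries, as in the simulations of [22].

1. We bound the squared Hellinger error of the predictive laws by $O(k/m)$, with an exponential tail, for all marginals and loadings (Theorem 1).
2. We give an exponential tail bound on the MSE of the LRGC imputation for arbitrary marginals. For Lipschitz marginals we obtain the conclusion of [22, Corollary 1] for every loading matrix (Theorem 2).
3. We compare with an oracle that knows the latent factor. For bounded marginals, we find the exact worst-case order of the excess mean absolute error (MAE) of the LRGC imputation (Theorems 3 and 4).
4. For a fixed pattern, we extend [22, Theorem 3] to arbitrary observed columns (Proposition 1).

**Related work.** Gaussian copula factor models have been fitted by MCMC [18] and extended to categorical data [21]. We know of no imputation error bound for ordinal data in this model. For generalized latent factor models, Chen and Li [4] and Huang and Gu [14] obtain entrywise guarantees while also estimating the loadings. They work with known exponential family links and regularity conditions on the factors. In [14] these include incoherence, signal strength and a lower bound on the curvature of the link.

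With known loadings and binary entries, our problem is Bayesian probit regression with an arbitrary design. Sharp rates for probit and logistic regression are available under Gaussian design [3, 16]. For arbitrary designs, the logistic regression bounds of [5, 19] carry a logarithmic factor. They also hold under misspecification and for logarithmic loss, which ours do not. Xu and Raginsky [20] bound Bayesian excess risk through mutual information and estimation error. The closest classical result is the $O(k/m)$ mistake bound of Haussler, Kearns and Schapire [11], which concerns noiseless binary labels.

Our proofs borrow several ideas. Summing leverage scores is the standard route to leave-one-out bounds in least squares [7], and our replacement for leverage resembles Efron's covariance penalty [6]. The pair of forward and reverse martingales comes from Aden-Ali et al. [1]. Exchanging the true factor with a posterior draw is used in [11, 20], and predicting from a centroid in [10]. The exponential moment in Lemma 3 is a standard log-concave estimate; see [9]. The new ingredients are the leave-one-out inequality for arbitrary monotone marginals (Lemmas 1–3) and the localization argument behind Theorem 3.

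## 2 Notation and background

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$ and $H^2\le2$.

**Low rank Gaussian copula.** Let $W\in\mathbb R^{p\times k}$ have rows $w_j$, and let $\sigma\in(0,1)$. A row $x$ follows the LRGC model if
$$x_j=g_j(z_j),\qquad z_j=w_j^\top t+\sigma\varepsilon_j,\qquad \|w_j\|=\rho:=\sqrt{1-\sigma^2}.$$
Here $t\sim N(0,I_k)$ and $\varepsilon\sim N(0,I_p)$ are independent. Each $g_j:\mathbb R\to\mathbb R$ is an arbitrary nondecreasing function. This allows continuous, ordinal, count and censored columns in any mixture. Let $P_j^t$ be the law of $x_j$ given $t$.

**Imputation.** We observe $x_{\mathcal O}$, and $\mathcal M=[p]\setminus\mathcal O$ is missing. Except where stated otherwise, $\mathcal O$ is a uniformly random subset of size $m$, with $1\le m<p$, independent of $(t,\varepsilon)$. We write $\operatorname{avg}_j$ for the average over $j\in\mathcal M$. MSE and MAE are the corresponding averages of squared and absolute errors.

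Let $\pi_{\mathcal O}$ be the posterior of $t$ and $\hat t$ its mean. For $j\in\mathcal M$ we have $\hat z_j:=E[z_j\mid x_{\mathcal O}]=w_j^\top\hat t$. We consider three imputations:
$$\hat x_j=g_j(\hat z_j),\qquad \bar x_j=E[x_j\mid x_{\mathcal O}],\qquad x_j^\star=g_j(w_j^\top t).$$
The first is the LRGC imputation of [22]. The second is the Bayes rule for squared error. The third is an oracle. It is a median of $P_j^t$, so it minimizes the expected absolute error even among rules that know $t$.

## 3 Imputation error bounds

Section 3.1 treats the predictive laws, Section 3.2 the imputed values, and Section 3.3 optimality and fixed patterns. Proofs are in Appendix A. For $s\ge1$, put
$$\Delta_s=\frac km+\frac{s}{\min(m,|\mathcal M|)}.$$

### 3.1 Predictive laws

Define the posterior Hellinger error
$$\mathcal H=\operatorname{avg}_j\,E_{t'\sim\pi_{\mathcal O}}H^2(P_j^t,P_j^{t'}).$$

**Theorem 1.** *For all loadings, noise levels and marginals, and every $s\ge1$,*
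$$E\,\mathcal H\le C\min\{\rho^2,k/m\},\qquad \Pr[\mathcal H>C\Delta_s]\le e^{-s}.$$
*The same bounds hold for $\operatorname{avg}_jH^2(P_j^t,Q_j)$, where $Q_j$ is either the plug-in law $P_j^{\hat t}$ or the law of $x_j$ given $x_{\mathcal O}$.*

The reason is that a log-concave posterior on $\mathbb R^k$ has at most $k$ degrees of freedom to share among the observations. An integration by parts makes this precise. A one-dimensional inequality then shows that an entry is hard to predict from the others only if it takes a large share.

Theorem 1 also controls uncertainty statements. For any prediction sets built from $x_{\mathcal O}$, the coverage under $Q_j$ differs from the coverage given $t$ by at most $H(P_j^t,Q_j)$. The mean squared coverage error is therefore $O(\Delta_s)$ with probability $1-e^{-s}$, including for ordinal entries.

### 3.2 Squared and absolute error

The following estimate of the noise level can be computed from the observed entries:
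$$\hat N=\operatorname{avg}_j\int\big(g_j(\hat z_j+\sigma e)-g_j(\hat z_j)\big)^2\phi(e)\,de .$$

**Theorem 2.** *Let $s\ge1$. Each of the following inequalities holds with probability at least $1-4e^{-s}$.*

*(a) For arbitrary marginals, let $T=\sqrt{2(s+\log(4|\mathcal M|))}$ and $R_s=\max_j\{g_j(T)-g_j(-T)\}$. Then*
$$\sqrt{\mathrm{MSE}(\hat x)}\le\sqrt{\hat N}+CR_s\sqrt{\Delta_s}.$$
*If each $g_j$ takes values in an interval of length $R$, then $\big|\sqrt{\mathrm{MSE}(\hat x)}-\sqrt{\hat N}\big|\le CR\sqrt{\Delta_s}$.*

*(b) If each $g_j$ is $L$-Lipschitz, not necessarily strictly monotone, then*
$$\mathrm{MSE}(\hat x)\le L^2\sigma^2\Big(1+2\sqrt{s/|\mathcal M|}\Big)+CL^2(s+\log m)\Delta_s .$$

Part (a) covers ordinal data. It also covers the example $g_j(z)=z^3$ of [22], for which $R_s=2T^3$. In part (b), take $s=\log m$ and $|\mathcal M|\ge cm$, with $k$ and $\sigma$ fixed. This gives the conclusion of [22, Corollary 1] for every $W$.

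**Theorem 3.** *Suppose each $g_j$ takes values in an interval of length $R$. Then*
$$E\,\mathrm{MAE}(\hat x)-E\,\mathrm{MAE}(x^\star)\le CR\min\Big\{\rho,\frac{k}{m\rho}\Big\},\tag{1}$$
$$E\,\mathrm{MSE}(\hat x)-E\,\mathrm{MSE}(x^\star)\le\frac{CR^2}{\rho}\Big(\sqrt{\frac{\sigma k}{m}}+\frac km\Big).\tag{2}$$
*For arbitrary square-integrable marginals and every $R>0$,*
$$E\,\mathrm{MSE}(\bar x)-E\operatorname{avg}_j\operatorname{Var}(x_j\mid t)\le CR^2\min\Big\{\rho^2,\frac km\Big\}+\frac2p\sum_{j=1}^pE(|x_j|-R)_+^2 .\tag{3}$$

MAE is the criterion used for ordinal data in [22]. By (1), its excess is $O(Rk/m)$ whenever $\sigma$ is bounded away from one, with no margin or separation assumption. For binary data, the MAE and MSE of $\hat x$ coincide. For $g_j(z)=z^3$ and $k\le m$, optimizing $R$ in (3) gives $O((k/m)\log^3(em/k))$.

### 3.3 Optimality and fixed patterns

**Theorem 4.** *Fix $k,m\ge1$, $p>\max(k,m)$ and $\sigma\in(0,1)$. For each inequality below, there are loadings and $\{0,1\}$-valued marginals such that every imputation $\tilde x$ based on $x_{\mathcal O}$ and the parameters satisfies it:*
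$$E\,\mathrm{MAE}(\tilde x)-E\,\mathrm{MAE}(x^\star)\ge c\min\{\rho,k/(m\rho)\},$$
$$E\,\mathrm{MSE}(\tilde x)-E\operatorname{avg}_j\operatorname{Var}(x_j\mid t)\ge c\min\{\rho^2,k/m\}.$$

Thus (1) is optimal, and so is (3) for bounded marginals. For binary laws, the difference of means is at most $H$, so the expectation bound in Theorem 1 is optimal too. Appendix A.4 shows that the tail term $s/m$ is necessary. We do not claim that (2) is optimal.

Theorems 1–3 also apply to a fixed pattern when the pairs $(w_j,g_j)$ are exchangeable and independent of $(t,\varepsilon)$, by permuting the columns. For a fixed pattern and fixed loadings, some design condition is needed, since the observed loadings may be orthogonal to the missing ones.

To state a bound for that case, let $\kappa_j=1$ if the level set $g_j^{-1}(x_j)$ is a point. Otherwise let
$$\kappa_j=1-\sup_v\operatorname{Var}\big(e\mid g_j(v+\sigma e)=x_j\big),\qquad e\sim N(0,1),$$
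with $x_j$ held fixed. Lemma 1 shows that $\kappa_j>0$ whenever the level set is bounded.

**Proposition 1.** *Fix $\mathcal O$, and suppose $g_j$ is $L$-Lipschitz for $j\in\mathcal M$. Put*
$$\Sigma=\sigma^2I+\sigma^2W_{\mathcal M}\Big(\sigma^2I+\sum_{j\in\mathcal O}\kappa_jw_jw_j^\top\Big)^{-1}W_{\mathcal M}^\top .$$
*Then for all $s>0$,*
$$\Pr\Big[\mathrm{MSE}(\hat x)>\frac{L^2}{|\mathcal M|}\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{2s\|\Sigma\|}\big)^2\,\Big|\,x_{\mathcal O}\Big]\le e^{-s}.$$

For continuous data all $\kappa_j$ equal one. Bounding $\operatorname{tr}\Sigma$ and $\|\Sigma\|$ by singular values then gives [22, Theorem 3].

## 4 Conclusion

Under random missingness, not knowing the factor of a row costs order $k/m$ in squared Hellinger error, whatever the marginals and loadings are. The LRGC imputation attains the optimal excess absolute error. Two questions remain outside this analysis: the error from estimating $(W,\sigma,g)$, and the error from the fast approximation to $\hat t$ used in the algorithm of [22].

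## Broader Impact

These bounds support using the LRGC model for surveys and ratings. They assume a correct model and control an average over entries, so they do not certify any single imputed value.

## A Proofs

**Setup.** Put $a_j=w_j/\sigma$, $\alpha=\|a_j\|=\rho/\sigma$ and $G_j(y)=g_j(\sigma y)$, so that $x_j=G_j(a_j^\top t+\varepsilon_j)$.

Consider one nondecreasing function $G$. We may assume it is nonconstant, since a constant column carries no information and has zero error. Its level sets, called *cells*, are points or intervals. Their finite endpoints, called *thresholds*, form a set $\Gamma$.

Let $z=v+e$ with $e\sim N(0,1)$. The likelihood of a cell $I$ is $\ell_I(v)=\int_I\phi(z-v)\,dz$, or $\phi(z-v)$ if $I=\{z\}$. The function $V_I=-\log\ell_I$ satisfies
$$V_I'(v)=v-E_v[z\mid I],\qquad V_I''(v)=1-\operatorname{Var}_v(z\mid I).$$
Its Bregman divergence is
$$B_I(u;v)=V_I(u)-V_I(v)-V_I'(v)(u-v)=\int_{[u,v]}V_I''(y)\,|y-u|\,dy,$$
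where $[u,v]$ is the segment between $u$ and $v$, in either order.

If $I$ has endpoints $b_-\le b_+$, the *depth* of $v$ is $r_I(v)=\min(v-b_-,b_+-v)$. The depth is concave, 1-Lipschitz and at most $\operatorname{dist}(v,\Gamma)$.

Let $H(u,v)$ be the Hellinger distance between the laws of $G(u+e)$ and $G(v+e)$. Data processing gives
$$H^2(u,v)\le\min\{2,(u-v)^2/4\},\qquad H^2(u,v)\ge c\min\{1,(u-v)^2\}\ \text{ if }[u,v]\cap\Gamma\ne\emptyset.\tag{4}$$
For the second bound, use the event $\{z>\theta\}$ with $\theta\in[u,v]\cap\Gamma$. We abbreviate $H_j(t,t')=H(P_j^t,P_j^{t'})$.

We use the following standard facts.

- **(L1)** Marginals of log-concave densities are log-concave [2]. A log-concave density on $\mathbb R$ has a nondecreasing hazard rate.
- **(L2)** A log-concave density $\nu$ on $\mathbb R$ with mean $\hat v$ has mass at least $1/e$ on each side of $\hat v$ [17]. It satisfies $\sup\nu\le e\,\nu(\hat v)$ [8].
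- **(L3)** A nonnegative variable $Y$ with a log-concave density satisfies $EY^2\le2(EY)^2$ [15].
- **(L4)** Let $t\sim\pi\propto e^{-V}$, where $V$ is smooth and $\nabla^2V$ lies between two positive multiples of the identity. Then $\operatorname{Var}(a^\top t)\le E[a^\top(\nabla^2V)^{-1}a]$. If $e^{-U}$ is the density of $a^\top t$, then $U''(v)\ge E[\{a^\top(\nabla^2V)^{-1}a\}^{-1}\mid a^\top t=v]$. These follow from Theorems 4.1 and 4.2 of [2].

### A.1 Proof of Theorem 1

We first compare curvature with Hellinger distance. Let $\psi(r)=(1+r)\phi(r)$.

**Lemma 1.** *For every cell $I$ and all $u,v$:*

*(a) $c\,\psi(r_I(v)_+)\le V_I''(v)\le1$.*

*(b) With $r=\min(r_I(u),r_I(v))_+$ and $\eta=\min\{|u-v|,1/(1+r)\}$,*
$$c\,H^2(u,v)\le\psi(r)\eta^2\le C\,B_I(u;v).$$

*(c) $H(u,v)$ does not decrease as $v$ moves away from $u$.*

*Proof.* (a) For a point cell, $V_I''=1$. Let $Y$ be a standard normal truncated to $(a,b)$, an interval of Gaussian mass $Z$. By (L3),
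$$\partial_a\operatorname{Var}Y=\frac{\phi(a)}{Z}\big\{\operatorname{Var}Y-(EY-a)^2\big\}\le0.$$
The same argument applies at $b$, so enlarging the interval increases the variance. By symmetry assume $r_I(v)=b_+-v$, and put $r=r_I(v)_+$. Then
$$V_I''(v)\ge1-\operatorname{Var}(e\mid e<r)=\frac{\phi(r)}{\Phi(r)}\Big(r+\frac{\phi(r)}{\Phi(r)}\Big)\ge c\,\psi(r).$$

(b) Take the subsegment of $[u,v]$ of length $\eta$ adjacent to the endpoint of smaller depth. On it the depth is at most $r+1/(1+r)$, so (a) gives $V_I''\ge c\psi(r)$. The integral of $|y-u|$ over this subsegment is at least $\eta^2/2$. This proves the second inequality.

For $r\le1$, the first inequality follows from (4). For $r>1$, all of $[u,v]$ has depth at least $r$. Hence $q=1-\ell_I\le2\Phi(-r)<1/2$ on this segment. Put
$$F=\int_{I^c}\big(\sqrt{\phi(z-u)}-\sqrt{\phi(z-v)}\big)^2dz.$$
Revealing $z$ whenever $z\notin I$ can only increase $H$, so $H^2\le(\sqrt{\ell_I(u)}-\sqrt{\ell_I(v)})^2+F$. Since $q\le\ell_I$,
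$$\big|\sqrt{\ell_I(u)}-\sqrt{\ell_I(v)}\big|\le\big|\sqrt{q(u)}-\sqrt{q(v)}\big|\le\sqrt F.$$
Thus $H^2\le2F$. On one hand, $F\le q(u)+q(v)\le8\psi(r)/(1+r)^2$. On the other hand, differentiating $\sqrt{\phi(z-y)}$ in $y$ and applying Minkowski's inequality gives
$$F\le\tfrac12(u-v)^2\int_r^\infty y^2\phi(y)\,dy\le\tfrac12(u-v)^2\psi(r).$$
Together these prove the first inequality.

(c) Let $v>u$. The score $-V_I'(v)$ is nondecreasing along the ordered cells. So is $\ell_I(v)/\ell_I(u)=\exp(-\int_u^vV_I')$. The derivative in $v$ of the affinity $1-H^2/2$ equals
$$\tfrac12\operatorname{Cov}_v\Big(\sqrt{\ell_I(u)/\ell_I(v)},\,-V_I'(v)\Big).$$
This is the covariance of a nonincreasing and a nondecreasing function of the cell, so it is at most zero. The case $v<u$ is symmetric. ∎

The next lemma bounds the error before an observation by two quantities computed after it.

**Lemma 2.** *Let $\nu$ be a positive log-concave density on $\mathbb R$, let $I$ be a cell, and suppose $\operatorname{dist}(u,I)\le1$. Put*
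$$\mu\propto\nu\ell_I,\qquad\beta=E_{v\sim\mu}B_I(u;v),\qquad\tau=\operatorname{Cov}_{v\sim\mu}(v,V_I'(v)).$$
*Then $E_{v\sim\nu}H^2(u,v)\le C(\beta+\tau)$.*

*Proof.* Write $\mu=\nu\tilde\ell/P$, where $\tilde\ell=\ell_I/\sup\ell_I$ and $P=\int\nu\tilde\ell\le1$. We claim that $\tilde\ell\ge\phi(4)$ within distance 3 of $I$. For a point cell this is immediate. For a cell of positive length $|I|$, we have $\sup\ell_I\le\min(1,|I|)$, while $\ell_I\ge\min(1,|I|)\phi(4)$ at such points. Thus $\mu\ge c\nu/P$ within distance 3 of $I$.

Let $K=[b_--2,b_++2]$. Lemma 1(b) gives $E_\nu[H^21_K]\le C\beta$. It remains to show that $\nu(K^c)\le C(\beta+\tau)$.

By Lemma 1(a), $V_I''\ge c$ outside the interior of $I$. Since $u\le b_++1$, for $v\ge b_++2$ we have
$$B_I(u;v)\ge c\int_{b_++1}^{b_++2}(y-u)\,dy\ge c/2.$$
The same holds on the left, so $\mu(K^c)\le C\beta$. If $\mu(K)<1/2$, then $\beta\ge c$ and we are done. Assume $\mu(K)\ge1/2$.

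By symmetry it suffices to bound $Q=\nu((y,\infty))$, where $y=b_++2<\infty$. Let $h=\nu(y)/Q$. Monotonicity of the hazard rate gives $\nu([y,y+1])\ge(1-e^{-h})Q$, and $\nu\le h$ on $(-\infty,y]$. Hence
$$\mu([y,y+1])\ge c\min(1,h)\,Q/P.\tag{5}$$
If $h\ge P/4$, then (5) gives $Q\le C\mu(K^c)\le C\beta$.

Otherwise $d=P/(4h)>1$. The density $\mu$ is at most $h/P$ to the left of $y$. So $\mu([y-d,y])\le1/4$, and therefore $\mu((-\infty,y-d])\ge1/4$. For $v\in[y,y+1]$ and $v'\le y-d$,
$$v-v'\ge d,\qquad V_I'(v)-V_I'(v')\ge V_I'(y)-V_I'(y-1)\ge c.$$
Now $\tau=\frac12E_{\mu\otimes\mu}[(v-v')(V_I'(v)-V_I'(v'))]$, and the integrand is nonnegative. By (5), $\tau\ge c\,d\,hQ/P=cQ/4$. ∎

Let $I_j$ be the cell containing $a_j^\top t+\varepsilon_j$. For $S\subset[p]$, the posterior given $x_S$ is $\pi_S\propto e^{-V_S}$, where
$$V_S(t')=\tfrac12\|t'\|^2+\sum_{j\in S}V_{I_j}(a_j^\top t').$$
Define
$$D(S,j)=\tfrac12E_{t'\sim\pi_S}H_j^2(t,t')\in[0,1],\qquad Y_S=V_S(t)-\min V_S.$$

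**Lemma 3.** *For every $S$ and every realization of $(t,\varepsilon)$,*
$$\sum_{j\in S}1\{|\varepsilon_j|\le1\}\,D(S\setminus j,j)\le C(k+Y_S).$$
*Moreover, $Ee^{Y_S/2}\le2^k$.*

*Proof.* Let $\nu$ be the law of $a_j^\top t'$ under $\pi_{S\setminus j}$, and let $u=a_j^\top t$. Then $\mu\propto\nu\ell_{I_j}$ is the law of $a_j^\top t'$ under $\pi_S$. Let $\beta_j$ and $\tau_j$ be the nonnegative quantities of Lemma 2. That lemma bounds the $j$th summand by $C(\beta_j+\tau_j)$.

Integration by parts gives $E_{\pi_S}[(t'-t_0)^\top\nabla V_S(t')]=k$ for every fixed $t_0$. Taking $t_0$ to be the mean of $\pi_S$ yields
$$\operatorname{tr}\operatorname{Cov}(\pi_S)+\sum_{j\in S}\tau_j=k.$$
Taking $t_0=t$, and expanding the Bregman divergence of $V_S$, yields
$$\tfrac12E_{\pi_S}\|t'-t\|^2+\sum_{j\in S}\beta_j=k+V_S(t)-E_{\pi_S}V_S\le k+Y_S.$$
These two relations prove the first claim.

For the second, translate $V_S$ to a function $V$ with $\min V=V(0)=0$. Convexity gives $V(y/2)\le V(y)/2$, so $\int e^{-V/2}\le2^k\int e^{-V}$. Since $t\sim\pi_S$ given $x_S$, the claim follows. ∎

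**Expectation bound.** Let $p_0=\Pr(|\varepsilon_1|\le1)$. Add a uniform element $J$ of $\mathcal M$ to $\mathcal O$, obtaining a set $S$. Given $S$, the index $J$ is uniform in $S$. Also, $\varepsilon_j$ is independent of $D(S\setminus j,j)$. Lemma 3 and $EY_S\le2k\log2$ therefore give
$$\frac{p_0}{2}E\mathcal H=\frac1{m+1}E\sum_{j\in S}1\{|\varepsilon_j|\le1\}D(S\setminus j,j)\le\frac{Ck}{m+1}.$$
Separately, (4) gives $E\mathcal H\le\min(2,\alpha^2/2)\le C\rho^2$.

**Tail bound.** We may assume $m\ge4$, since $\mathcal H\le2$. Order $\mathcal O$ uniformly at random as $J_1,\dots,J_m$. Put $S_i=\{J_1,\dots,J_i\}$ and $n=\lfloor m/4\rfloor$. Below, all sums over $i$ run over $n<i\le2n$. Define
$$L_i=1\{|\varepsilon_{J_i}|\le1\}D(S_{i-1},J_i),\qquad \xi_j=\frac1n\sum_iD(S_{i-1},j)\quad(j\notin S_{2n}).$$
Let $\bar\xi$ be the average of $\xi_j$ over $j\notin S_{2n}$.

The forward filtration $\mathcal F_i$ is generated by $t$ and $(J_l,\varepsilon_{J_l})_{l\le i}$. Then
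$$A_i:=E[L_i\mid\mathcal F_{i-1}]=\frac{p_0}{p-i+1}\sum_{j\notin S_{i-1}}D(S_{i-1},j).$$
Since $2n\le p/2$, this gives $\sum_iA_i\ge p_0n\bar\xi/2$.

The reverse filtration $\mathcal G_i$ is generated by $t$, $\varepsilon$, the set $S_i$, and $J_{i+1},\dots,J_m$. The variable $L_i$ is $\mathcal G_{i-1}$-measurable, and $J_i$ is uniform in $S_i$ given $\mathcal G_i$. Lemma 3 gives
$$A_i':=E[L_i\mid\mathcal G_i]\le C(k+Y_{S_i})/n.$$

Any $L\in[0,1]$ satisfies $Ee^L\le e^{(e-1)EL}$ and $Ee^{-L}\le e^{-(1-1/e)EL}$. Apply these conditionally along the two filtrations, and use Markov's inequality. Each of the following then holds with probability at least $1-e^{-s}$:
$$(1-1/e)\sum_iA_i\le\sum_iL_i+s,\qquad\sum_iL_i\le(e-1)\sum_iA_i'+s,$$
$$\frac1n\sum_iY_{S_i}\le2k\log2+2s,\qquad X:=\operatorname{avg}_j\xi_j\le(e-1)\bar\xi+\frac s{|\mathcal M|}.$$
The third uses Jensen's inequality and Lemma 3. For the fourth, given $\mathcal F_{2n}$, the set $\mathcal M$ is a uniform subset of the complement of $S_{2n}$. Its exponential moment is at most that for sampling with replacement [12, Theorem 4].

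Combining the four inequalities gives an absolute constant $C_1$ such that
$$\Pr[X>C_1\Delta_s]\le4e^{-s}\qquad\text{for all }s>0.\tag{6}$$

It remains to pass to the final posterior. Let $\mathcal D=(J_1,\dots,J_m,x_{\mathcal O})$, and let $\bar\pi=n^{-1}\sum_i\pi_{S_{i-1}}$, which is determined by $\mathcal D$. Then $X=\frac12\operatorname{avg}_jE_{t''\sim\bar\pi}H_j^2(t,t'')$. Given $\mathcal D$, the factor $t$ has law $\pi_{\mathcal O}$. Integrating
$$H_j^2(t,t')\le2H_j^2(t,t'')+2H_j^2(t',t'')$$
over $t'\sim\pi_{\mathcal O}$ and $t''\sim\bar\pi$ therefore gives
$$\mathcal H\le4X+4E[X\mid\mathcal D].$$
Put $Z=\min(m,|\mathcal M|)\,(X/C_1-k/m)_+$. By (6), $Ee^{Z/2}\le5$. Jensen's and the Cauchy–Schwarz inequalities give $E\exp\{(Z+E[Z\mid\mathcal D])/4\}\le5$. Markov's inequality now proves the tail bound for $s\ge1$.

**Predictive laws.** For the law of $x_j$ given $x_{\mathcal O}$, use convexity of $H^2$. For the plug-in law, (L2) and Lemma 1(c) show that $H_j(t,t')\ge H_j(t,\hat t)$ on a set of $t'$ with posterior mass at least $1/e$. Hence $\operatorname{avg}_jH_j^2(t,\hat t)\le e\mathcal H$. ∎

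### A.2 Proof of Theorem 2

(a) The variable $z_j$ is standard normal, and $\hat z_j$ is a conditional expectation of it. Both therefore have moment generating function at most $e^{\lambda^2/2}$. With probability at least $1-e^{-s}$, all $z_j$ and $\hat z_j$ with $j\in\mathcal M$ lie in $[-T,T]$.

Let $\mathrm{cl}_j$ denote clipping to $[g_j(-T),g_j(T)]$, and put $f_j(x)=(\mathrm{cl}_j(x)-\mathrm{cl}_j(\hat x_j))^2$. Then $f_j(x)\le\min\{R_s^2,(x-\hat x_j)^2\}$. On the event above, $\mathrm{MSE}(\hat x)=\operatorname{avg}_jf_j(x_j)$.

Given $(t,\mathcal O,x_{\mathcal O})$, the missing entries are independent with laws $P_j^t$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$\Big|\sqrt{\operatorname{avg}_jf_j(x_j)}-\sqrt{\operatorname{avg}_j\textstyle\int f_j\,dP_j^t}\Big|\le CR_s\sqrt{s/|\mathcal M|}.$$
Minkowski's inequality, applied to the square roots of the densities, gives
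$$\Big|\sqrt{\operatorname{avg}_j\textstyle\int f_j\,dP_j^t}-\sqrt{\operatorname{avg}_j\textstyle\int f_j\,dP_j^{\hat t}}\Big|\le R_s\sqrt{\operatorname{avg}_jH_j^2(t,\hat t)}.$$
Finally, $\operatorname{avg}_j\int f_j\,dP_j^{\hat t}\le\hat N$, and Theorem 1 proves the first claim. For bounded marginals, omit the clipping. The average then equals $\hat N$, which gives the two-sided bound.

(b) Put $\delta_j=w_j^\top(t-\hat t)\,1\{x_j^\star\ne\hat x_j\}$. Considering the two values of the indicator shows that $|x_j-\hat x_j|\le L|\sigma\varepsilon_j+\delta_j|$. If $\delta_j\ne0$, a threshold lies between $a_j^\top t$ and $a_j^\top\hat t$. So (4) gives $\min(1,\delta_j^2)\le CH_j^2(t,\hat t)$.

The variable $w_j^\top(t-\hat t)$ has moment generating function at most $e^{2\lambda^2}$. With $T_1^2=16(s+\log m)$, it follows that
$$E\operatorname{avg}_j\delta_j^21\{|\delta_j|>T_1\}\le Ce^{-s}/m.$$
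By Markov's inequality and Theorem 1, with probability at least $1-2e^{-s}$,
$$\operatorname{avg}_j\delta_j^2\le CT_1^2\Delta_s+C/m.$$

The vector $\varepsilon_{\mathcal M}$ is independent of $\delta$ given $\mathcal O$. Hence, with probability at least $1-2e^{-s}$,
$$\|\varepsilon_{\mathcal M}\|^2\le|\mathcal M|+2\sqrt{|\mathcal M|s}+2s,\qquad2\sigma\,\varepsilon_{\mathcal M}^\top\delta\le2\sigma\|\delta\|\sqrt{2s}\le\|\delta\|^2+2\sigma^2s.$$
Expanding $\|\sigma\varepsilon_{\mathcal M}+\delta\|^2$ completes the proof. ∎

### A.3 Proof of Theorem 3

For a column $j$, write $v=a_j^\top t$ and $\hat v=a_j^\top\hat t$. Let $\Gamma_j$ be its set of thresholds, and define
$$\mathcal R_j=\sup_{\theta\in\Gamma_j}E\big[\min(1,|v-\theta|)\,1\{\theta\in[v,\hat v]\}\ \big|\ j\in\mathcal M\big].$$
The main work is to prove
$$\frac1p\sum_{j=1}^p\mathcal R_j\le C\min\Big\{\rho,\frac k{m\rho}\Big\}.\tag{7}$$
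The bound $C\rho$ follows from $\mathcal R_j\le\min(1,\alpha)$, because $E[(v-\hat v)^2\mid\mathcal O]\le\alpha^2$. We prove the other bound in three steps.

**Step 1: a bound given the data.** Fix $\mathcal O$, $x_{\mathcal O}$, $j\in\mathcal M$ and $\theta\in\Gamma_j$. Let $\nu=e^{-U}$ be the posterior density of $v$. Put
$$\lambda(t)=a_j^\top(\nabla^2V_{\mathcal O}(t))^{-1}a_j,\qquad\tilde\lambda=\min(1,2C_2\lambda),\qquad C_2=576e^2.$$
We claim that
$$E_\nu\big[\min(1,|v-\theta|)1\{\theta\in[v,\hat v]\}\big]\le C\,E_{\nu\otimes\nu}H^2(v,v')+C\,E_{\pi_{\mathcal O}}\Big[\sqrt{\tilde\lambda}\;1\big\{|v-\theta|\le\sqrt{\tilde\lambda}\big\}\Big].\tag{8}$$

By symmetry, it suffices to bound the contribution of $v\ge\theta\ge\hat v$. Put $Q=\nu((\theta,\infty))$ and $d=Q/\nu(\theta)$. Since the hazard rate is nondecreasing, this contribution is at most $Q\min(1,d)$.

By (L2) and unimodality, $\nu\le e\,\nu(\theta)$ on $[\theta,\infty)$. Suppose $\nu(\theta+d/4)<\nu(\theta)/e$. Log-concavity would then give $Q\le(e+1/e)(d/4)\nu(\theta)<Q$, which is impossible. Hence
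$$\nu(\theta)/e\le\nu\le e\,\nu(\theta)\quad\text{on }[\theta,\theta+d/4].\tag{9}$$

Suppose first that $d\ge1$. The event $\{v\in[\theta+d/8,\theta+d/4],\ v'\le\hat v\}$ has probability at least $Q/(8e^2)$ under $\nu\otimes\nu$. On it, $H^2(v,v')\ge c$ by (4). So the first term in (8) suffices.

Now suppose $d<1$, and let $K=[\theta+d/12,\theta+d/6]$. By (9) and convexity, $|U'|\le24/d$ on $K$. Thus $\int_KU''\le48/d$, and (9) gives
$$\nu(K)\ge Q/(12e),\qquad E_\nu[U''\mid v\in K]\le C_2/d^2.$$
By (L4), $E_{\pi_{\mathcal O}}[1/\lambda\mid v\in K]\le C_2/d^2$. Markov's inequality shows that the event $\{v\in K,\ \tilde\lambda\ge d^2\}$ has posterior probability at least $Q/(24e)$. On this event, $|v-\theta|\le d\le\sqrt{\tilde\lambda}$. The second expectation in (8) is therefore at least $c\,dQ$. This proves (8).

**Step 2: averaging over the data.** Define
$$A_b(t)=\{i:\operatorname{dist}(a_i^\top t,\Gamma_i)\le b\},\qquad\Lambda_j(t)=\min\Big\{1,\ a_j^\top\Big(I+\sum_{i\in\mathcal O\cap A_3(t)}a_ia_i^\top\Big)^{-1}a_j\Big\}.$$
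Write $t=t_\perp+va_j/\alpha^2$ with $t_\perp\perp a_j$, and let $t''=t_\perp+v''a_j/\alpha^2$. Suppose $|v-\theta|\le1$ and $|v''-\theta|\le3$.

All $a_i$ have norm $\alpha$, so $|a_i^\top(t-t'')|\le4$ and $A_3(t'')\subset A_7(t)$. For $i\in A_7(t)$, Lemma 1(a) gives $V_{I_i}''(a_i^\top t)\ge c$, whichever cell was observed. Consequently $\tilde\lambda(t)\le C\Lambda_j(t'')$, and the right side does not depend on $x_{\mathcal O}$.

Averaging the last term of (8) over $x_{\mathcal O}$ replaces the posterior of $t$ by its prior. Under the prior, $v$ is independent of $t_\perp$ and has the $N(0,\alpha^2)$ density $\phi_\alpha$. Given $t_\perp$, integration over $v$ bounds that term by
$$C\Lambda_j(t'')\sup_{|v-\theta|\le1}\phi_\alpha(v),\qquad\text{for every }v''\text{ with }|v''-\theta|\le3.\tag{10}$$

Next,
$$\sup_{|v-\theta|\le1}\phi_\alpha(v)\le\frac C\rho\int_{\theta-3}^{\theta+3}\phi_\alpha.$$
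To see this, let $v_0$ attain the supremum. If $|v_0|\ge1$, integrate over the unit interval from $v_0$ toward zero. Otherwise the integral covers $[-1,1]$, and the ratio of the supremum to the integral is at most $C\max(1,1/\alpha)\le C/\rho$.

Average (10) over $v''\in[\theta-3,\theta+3]$ with weight $\phi_\alpha$. Every such $v''$ has $j\in A_3(t'')$. We obtain a bound that does not involve $\theta$:
$$\mathcal R_j\le C\,E[D(\mathcal O,j)\mid j\in\mathcal M]+\frac C\rho\,E\big[\Lambda_j(t)1\{j\in A_3(t)\}\mid j\in\mathcal M\big].\tag{11}$$

**Step 3: summing over columns.** By Theorem 1, the first term of (11) averages to at most $Ck/m$. For the second term, condition on $t$ and on $S=\mathcal O\cup\{J\}$, where $J$ is uniform in $\mathcal M$. For $j\in S\cap A_3(t)$, put
$$h_j=a_j^\top\Big(I+\sum_{i\in S\cap A_3(t)}a_ia_i^\top\Big)^{-1}a_j .$$
These leverage scores sum to at most $k$. When $\mathcal O=S\setminus j$, the Sherman–Morrison formula gives $\Lambda_j=\min\{1,h_j/(1-h_j)\}\le2h_j$. Since $J$ is uniform in $S$, the second term averages to at most $Ck/(m\rho)$. This proves (7).

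**Proof of (1).** For real $x,x'$,
$$|x-x'|=\int|1\{x>\zeta\}-1\{x'>\zeta\}|\,d\zeta.$$
Only levels $\zeta$ strictly between $\inf G_j$ and $\sup G_j$ contribute, and they have total length at most $R$. For each such level, $\{G_j>\zeta\}$ is a half-line with endpoint $\theta\in\Gamma_j$.

Given $t$ and $x_{\mathcal O}$, the excess error of $\hat x_j$ over $x_j^\star$ at this level is $|2\Phi(v-\theta)-1|$ if their indicators differ, and zero otherwise. This is at most $\min(1,|v-\theta|)1\{\theta\in[v,\hat v]\}$. Integrate over $\zeta$ and apply (7).

**Proof of (2).** We have $(x_j-\hat x_j)^2-(x_j-x_j^\star)^2\le2R|\hat x_j-x_j^\star|$. For $0<\eta\le1$, splitting according to whether $|v-\theta|\le\eta$ gives
$$\Pr(\theta\in[v,\hat v]\mid j\in\mathcal M)\le\eta/\alpha+\mathcal R_j/\eta.$$
The same decomposition into levels and (7) bound the excess MSE by $CR^2\rho^{-1}\{\sigma\eta+k/(m\eta)\}$. Take $\eta=\min\{1,\sqrt{k/(\sigma m)}\}$.

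**Proof of (3).** The left side equals $E\operatorname{avg}_j\operatorname{Var}(E[x_j\mid t]\mid x_{\mathcal O})$. Split $x_j$ into its clipping to $[-R,R]$ and a remainder. The means of the clipped part under $P_j^t$ and $P_j^{t'}$ differ by at most $2RH_j(t,t')$. Taking $t,t'$ independent from the posterior bounds the left side by
$$4R^2E\mathcal H+\frac2p\sum_jE(|x_j|-R)_+^2.$$
Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 4

Choose the columns independently at random. Let $w_j$ be $\rho$ times a uniformly chosen coordinate vector. Let $G_j(y)=1\{y>\theta_j\}$, with $\theta_j$ uniform on $[-\alpha,\alpha]$. It suffices to bound the Bayes risk averaged over these instances.

Fix $\mathcal O$ and a missing column $j$ with threshold $\theta$. Condition on the parameters of the missing columns, and on the coordinates of $t$ other than the one used by column $j$. Then $v=a_j^\top t\sim N(0,\alpha^2)$. Let $\Pi_v$ be the law, given $v$, of the parameters and values of the observed columns.

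Put $\omega(y)=\min(y^2,y)$. For a binary column with threshold $\theta'$, Lemma 1(b) gives
$$H^2(v,v')\le C\psi\big(\operatorname{dist}(\theta',[v,v'])\big)\min\{1,(v-v')^2\}.$$
Its integral over $\theta'\in\mathbb R$ is at most $C\omega(|v-v'|)$. By (4), we also have $H^2(v,v')\le\omega(|v-v'|)$ for each $\theta'$. Each observed column uses the relevant coordinate with probability $1/k$. Subadditivity of $H^2$ over products yields
$$H^2(\Pi_v,\Pi_{v'})\le\frac{Cm}{k}\cdot\frac{\omega(|v-v'|)}{\max(1,\alpha)}.$$

Define $\delta\in(0,\alpha]$ by
$$\omega(\delta)=c_0\min\{\omega(\alpha),\ \max(1,\alpha)k/m\}.$$
For a small absolute constant $c_0$, we have $\mathrm{TV}(\Pi_v,\Pi_{v'})\le1/2$ whenever $|v-v'|\le2\delta$. All values of $v$ used below lie in $[-3\alpha,3\alpha]$, where the prior density is at least $c/\alpha$. We may assume $\tilde x_j\in[0,1]$.

**Absolute error.** Given $v$, the excess risk is $|2\Phi(v-\theta)-1|\,E|\tilde x_j-1\{v>\theta\}|$. For $y\in[\delta/2,\delta]$, the excess risks at $\theta+y$ and $\theta-y$ sum to at least
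$$(2\Phi(y)-1)(1-\mathrm{TV})\ge c\min(1,\delta).$$
Integrating over $y$ gives the lower bound
$$c\,\frac{\omega(\delta)}{\alpha}\ge c\min\Big\{\min(1,\alpha),\ \max(1,1/\alpha)\frac km\Big\}\ge c\min\Big\{\rho,\frac k{m\rho}\Big\}.$$

**Squared error.** Given $v$, the excess risk is $E(\tilde x_j-\Phi(v-\theta))^2$. Put $l=\max\{\delta,\min(1,\alpha)\}\le\alpha$. For $v\in[\theta-l,\theta]$,
$$\Phi(v+2\delta-\theta)-\Phi(v-\theta)\ge c\min(1,\delta).$$
The excess risks at $v$ and $v+2\delta$ therefore sum to at least $c\min(1,\delta^2)$. Integrating over $v$ gives the lower bound
$$\frac{c\,l\min(1,\delta^2)}{\alpha}=\frac{c\,\omega(\delta)}{\max(1,\alpha)}\ge c\min\{\rho^2,k/m\}.\qquad∎$$

**The tail term.** Take $k=2$, $p=2m$, $\sigma^2=1/2$ and binary columns with threshold zero. Let $N\le m/2$ columns load only on $t_2$, and the others only on $t_1$. All $N$ of these columns are missing with probability at least $3^{-N}$.

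On that event, their common success probability $\Phi(t_2)$ is uniform on $[0,1]$ and independent of the data. With conditional probability at least $1/2$, it differs from the average of the $N$ predicted probabilities by at least $1/4$. Any predictive laws therefore have average squared Hellinger error at least $N/(16m)$, with probability at least $3^{-N}/2$. So a term of order $s/m$ is necessary in Theorem 1.

### A.5 Proof of Proposition 1

We have $\kappa_j=\inf V_{I_j}''$, so
$$\nabla^2V_{\mathcal O}\succeq A:=I+\sum_{j\in\mathcal O}\kappa_ja_ja_j^\top.$$
Every exponential tilt of $\pi_{\mathcal O}$ has the same Hessian. By (L4), each tilt has covariance at most $A^{-1}$. Hence
$$\log E[e^{\lambda^\top(t-\hat t)}\mid x_{\mathcal O}]\le\lambda^\top A^{-1}\lambda/2.$$
Since $\Sigma=\sigma^2I+W_{\mathcal M}A^{-1}W_{\mathcal M}^\top$, the vector $Y=\Sigma^{-1/2}(z_{\mathcal M}-\hat z_{\mathcal M})$ satisfies $E[e^{\lambda^\top Y}\mid x_{\mathcal O}]\le e^{\|\lambda\|^2/2}$.

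For any such vector, the inequality of [13] states that
$$Y^\top\Sigma Y\le\operatorname{tr}\Sigma+2\sqrt{s\operatorname{tr}\Sigma^2}+2s\|\Sigma\|$$
with probability at least $1-e^{-s}$. The claim follows from $\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma$ and $\mathrm{MSE}(\hat x)\le L^2Y^\top\Sigma Y/|\mathcal M|$. ∎
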